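# Globally optimal stereo in polynomial time for simple scenes with moderate noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a discontinuity preserving stereo energy is NP hard, yet Meltzer, Yanover and Weiss obtained the global optimum for several benchmark pairs. This raises the question of which property of a stereo pair makes exact minimization possible. Later guarantees assume that the optimum is stable, an assumption that textureless regions can violate.

We give a condition on the geometry of the scene. Consider an $N\times N$ image with $D$ disparities, in which every $r\times r$ square contains at most $Kr$ edges at depth discontinuities or unmatched pixels. Let the matching cost be a nondecreasing 1-Lipschitz function of the absolute intensity difference. Let the nonzero smoothness costs lie within a constant factor of each other, and exceed the Gaussian noise level by a sufficiently large multiple of $(\ln N)^{3/4}+(\ln D)^{1/2}$. Then, for *every* texture, a certified global optimum is found in time $(ND)^{O(K+1)}$ with high probability. The linear programming relaxation need not be tight. Under analogous deterministic conditions on weighted planar graphs, the exponent grows by a logarithmic factor. Assuming the exponential time hypothesis, both the linear dependence on $K$ and the logarithmic factor are necessary.

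## 1 Introduction

Energy based stereo chooses disparities by balancing a matching cost at each pixel against a penalty for changes between neighbors. When the penalty preserves discontinuities, the minimization is NP hard [3]. An error in the output may then come from the energy or from the optimizer, and the global optimum is needed to tell the two apart.

Meltzer, Yanover and Weiss [17] computed this optimum for three benchmark pairs. They ran tree reweighted belief propagation (TRBP), resolved the ties in the beliefs, and conditioned on a pixel when the ties formed a frustrated cycle. The ties were confined to depth edges on the benchmarks, but covered about 15% of a white noise image. Their work leaves open which images can be solved exactly.

The closest answers are due to Lang, Sontag and Vijayaraghavan. They proved that the linear programming (LP) relaxation is exact when the optimum is unique and survives reducing the weights by factors of up to two [12]. Extensions give partial recovery on stable blocks [13] and, with Reddy, approximate recovery under noise [11]. These conditions can fail in very simple scenes, because a boundary that runs through a textureless region can often be moved at no cost. Other methods certify part of the optimum [21], restrict the shape of the labeling [7], or approximate the objective [8].

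A real stereo pair has a property that an arbitrary energy lacks. One labeling, the true disparity map, minimizes the expected matching cost at every matched pixel. The optimum may be far from this labeling, and any number of wrong disparities may match equally well. We show that the optimum nevertheless inherits a bound on its boundary length at every scale, and that this bound suffices to find it. There are three results.

1. **A bound that can be computed in advance.** For the energies in equations 1 and 2 below, linear programming computes a number called the *width* on grids, and one called the *depth* on planar graphs. An exact optimum is found in polynomial time when the number is bounded.

2. **Simple scenes have bounded width.** Under the assumptions in the abstract the width is $O(K+1)$. If well textured surfaces separate the scene into pieces, only the complexity at the scale of one piece matters. For planar graphs with arbitrary weights, analogous assumptions give depth $O((K+1)\ln 2W)$, where $W$ is the total weight divided by the smallest weight.

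3. **These exponents are needed.** Under the exponential time hypothesis, the exponent on grids must grow linearly in $K$, and the logarithm for general weights cannot be removed. Both statements hold with five labels and no noise.

These are results about complexity. The exponents are too large for practical use, and we do not claim that TRBP itself succeeds on these instances.

### 1.1 Linear Programming Relaxation and Expansion Moves

Let $G$ be a connected planar graph on $n\ge 3$ pixels, each of which takes one of $D$ labels. The energy is

$$E(x)=\sum_i E_i(x_i)+\sum_{ij}E_{ij}(x_i,x_j). \tag{1}$$

We are given weights $w_{ij}>0$ and a number $A\ge1$ such that

$$E_{ij}(a,a)=0,\qquad w_{ij}\le E_{ij}(a,b)\le Aw_{ij}\quad(a\ne b). \tag{2}$$

The Potts model has $A=1$. Truncated linear and truncated quadratic penalties also satisfy equation 2. Costs are rational, and running times omit a polynomial factor in their bit length.

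Pixels on the outer face are *border* pixels. We join them to an extra vertex $o$, which carries no label and contributes no energy. On the 4-connected grid there is one edge to $o$ for each missing neighbor. For a set $S$ of pixels, $\partial S$ is the set of edges with exactly one end in $S$, including edges to $o$. Its total weight is $w(\partial S)$.

The LP relaxation uses probability distributions $q_i(a)$ and $q_{ij}(a,b)$, where $q_{ij}$ has marginals $q_i$ and $q_j$. Define

$$\ell_{ij}(q)=\sum_{a\ne b}q_{ij}(a,b),\qquad e_i(q)=\langle q_i,E_i\rangle+\tfrac12\sum_j\langle q_{ij},E_{ij}\rangle .$$

For the indicator vector of a labeling, $\ell_{ij}$ records whether the label changes across $ij$.

We use the relaxation to enclose the unknown optima. Let $\mathcal P$ be the set of feasible $q$ that satisfy, for every label $a$ and every set $S$ of pixels,

$$\sum_{i\in S}\big(e_i(q)-E_i(a)\big)\le A\sum_{i\in S,\ j\notin S}w_{ij}\big(1-q_j(a)\big). \tag{3}$$

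The sum on the right is over edges of $G$. These inequalities come from the expansion moves of [3]. A related enclosure was used in [14] to bound the error of expansion minima.

**Expansion Lemma:** The indicator vector of every global optimum lies in $\mathcal P$. Moreover, $\mathcal P$ is the projection of a linear system of polynomial size.

**Proof:** Give every pixel of $S$ the label $a$. The terms removed total at least $\sum_{i\in S}e_i$. The terms added total at most $\sum_{i\in S}E_i(a)$ plus the right side of equation 3. At an optimum the energy cannot decrease, so equation 3 holds.

Fix $a$ and give the arc $i\to j$ capacity $Aw_{ij}(1-q_j(a))$. By the max-flow min-cut theorem, equation 3 holds for all $S$ exactly when there is a flow within these capacities whose net outflow at each $i$ is at least $e_i(q)-E_i(a)$. These conditions are jointly linear in $q$ and the flow. ∎

To handle noise we need two published results. The first goes back to Leighton and Shor [15] and to Talagrand. We use the form in Ding and Wirth [5, Proposition 2.2 and equation 11].

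**Lattice Animal Theorem:** If $h_i$ are independent standard Gaussians on the $N\times N$ grid, $N\ge3$, then

$$\mathbb E\max_{S\ne\emptyset}\frac{|\sum_{i\in S}h_i|}{|\partial S|}=O\big((\ln N)^{3/4}\big).$$

The statement in [5] is for connected sets. It extends to all sets because the sum and the boundary are both additive over components.

**Comparison Theorem** (Talagrand, see [22, Section 8.6]): Let $\xi\in\mathbb R^n$ have independent centered coordinates with subgaussian norm at most $\tau$. For a finite set $T\subset\mathbb R^n$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$\max_{z\in T}|\langle\xi,z\rangle|\le C\tau\Big(\mathbb E\max_{z\in T}|\langle h,z\rangle|+u\max_{z\in T}\|z\|_2\Big).$$

Here $h$ is a standard Gaussian vector and $C$ is an absolute constant.

## 2 Theory

The frustrated cycle in [17] was broken by clamping one pixel. We clamp entire paths. If the optimum changes label at most $k$ times along a path, its restriction to that path is one of at most $(nD)^{k+1}$ possibilities. The task is to find enough such paths without knowing the optimum.

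A *clamping* is a pair $(Z,y)$, where $y$ labels the set of pixels $Z$. We write $\mathcal N(C)$ for the neighbors of $C$ outside $C$.

**Clamping Lemma:** Let $H$ be a connected graph on the pixels that contains all edges of the energy, and let $\mathcal A$ be a list of clampings. Suppose there are an optimum $x^*$ and a family of connected sets, called regions, that includes the whole of $H$. Suppose that for every region $C$ the list contains some $(Z,x^*|_Z)$ such that

- $Z$ contains $\mathcal N(C)$ and meets $C$;
- every component of $C\setminus Z$ is a region.

Then an optimum can be found in time polynomial in the input size and $|\mathcal A|$, without knowing the regions.

**Proof:** A state is a set $C$ together with a labeling $y_0$ of $\mathcal N(C)$. We use the initial state $(H,\emptyset)$ and all states $(C,y|_{\mathcal N(C)})$ for which $(Z,y)\in\mathcal A$ and $C$ is a component of $H\setminus Z$.

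To define $F(C,y_0)$, consider each $(Z,y)\in\mathcal A$ such that $Z$ contains $\mathcal N(C)$, $Z$ meets $C$, and $y$ extends $y_0$. Add the energy terms that involve $Z\cap C$ but not $C\setminus Z$. Then add $F(C',y|_{\mathcal N(C')})$ for every component $C'$ of $C\setminus Z$. Let $F(C,y_0)$ be the smallest total, or $\infty$ if there is no such clamping.

Each $C'$ is a component of $H\setminus Z$ and is smaller than $C$, so the recursion is well defined. By induction, a finite value $F(C,y_0)$ is the sum of all terms involving $C$ under some labeling of $C$. Also by induction, if $C$ is a region and $y_0$ agrees with $x^*$, then $F(C,y_0)$ is at most the corresponding sum for $x^*$. Backtracking from the initial state therefore gives an optimum. ∎

We first apply the lemma to the $N\times N$ grid. Call pixel $i$ *settled* if some label $a$ has $q_i(a)>0$ for all $q\in\mathcal P$. By the Expansion Lemma, every optimum then has $x_i=a$. Define the *width*

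$$\kappa=\max_{U,\,Q}\ \max_{q\in\mathcal P}\ \frac{1}{\operatorname{side}(Q)}\sum_{ij\text{ in }Q,\ \{i,j\}\cap U\ne\emptyset}\ell_{ij}(q). \tag{4}$$

Here $U$ ranges over the components of the unsettled pixels and $Q$ over the squares in the image. If all pixels are settled, $\kappa=0$.

**Width Theorem:** The width can be computed in polynomial time, and a global optimum can be found in time $(ND)^{O(\kappa+1)}$.

The proof uses guillotine cuts, as in the geometric approximation schemes of Arora [1] and Mitchell [18]. Here no modification of the solution is needed, so the result is exact.

**Proof:** Finding the settled pixels and evaluating equation 4 takes polynomially many linear programs. Once the settled labels are substituted, each component $U$ is a separate problem. Fix $U$ and an optimum $x^*$.

Call a horizontal or vertical segment *good* if $x^*$ changes label on at most $\kappa$ of its edges that touch $U$. Along a segment, a pixel of $U$ is either first, or follows a pixel of $U$, or follows a settled pixel. Hence a good segment has $(ND)^{O(\kappa+1)}$ possible labelings on $U$. Let $\mathcal A$ list all such labelings of all unions of at most five segments, restricted to $U$.

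Call a rectangle good if the segments just outside its four sides are good, ignoring those outside the image. The regions are the components of $R\cap U$ for good rectangles $R$. The whole image is good, so $U$ is a region.

Given a region $C$, choose a smallest good $R$ for which $C$ is a component of $R\cap U$. By symmetry, suppose that $R$ has $r$ columns and at most $r$ rows. It lies in an $r\times r$ square, so by equation 4 at most $\kappa r$ of its edges touching $U$ carry a change. One of its columns is therefore good.

Removing this column leaves at most two rectangles, and both are good. The column meets $C$, by minimality of $R$. The column and the four outside segments, restricted to $U$, give the set $Z$ required by the Clamping Lemma. ∎

A general planar graph has no rows or columns, so we let the LP choose the paths. Define the *depth*

$$\Delta=\max_v\ \max_{q\in\mathcal P}\ \min_{\pi}\ \sum_{ij\in\pi}\ell_{ij}(q),$$

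where $\pi$ ranges over the paths from pixel $v$ to the border.

**Depth Theorem:** The depth can be computed in polynomial time, and a global optimum can be found in time $(nD)^{O(\Delta+1)}$.

Baker's algorithm [2] is exponential in the number of layers of the graph. The depth counts only layers of possible label changes. We choose paths by a minimax argument, as in oblivious routing [20], and assemble them by the tripod method of [19, 6].

**Proof:** Fix $v$. The inner minimum equals the minimum of $\sum_e f_e\ell_e(q)$ over unit flows $f$ from $v$ to the border. By LP duality we may exchange this minimum with the maximum over $q$. Dualizing that maximum gives one linear program of polynomial size. Solving it for every $v$ yields $\Delta$, together with flows whose cost is at most $\Delta$ for *every* $q\in\mathcal P$.

Decompose each flow into polynomially many paths, discarding cycles. Let $\mathcal F$ consist of these paths and their initial segments. Fix an optimum $x^*$, and call a member of $\mathcal F$ *good* if $x^*$ changes label at most $\Delta$ times along it. By averaging, every pixel has a good path to the border. Let $\mathcal A$ list the labelings of unions of at most twelve members of $\mathcal F$ that have at most $\Delta$ changes on each member.

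Extend the simple graph on the pixels and $o$ to a triangulation of the sphere, and let $H$ be its restriction to the pixels. Adjacency now refers to the triangulation. A *tripod* is either $\{o\}$ or a connected union of at most three good paths. A region is a connected set $C$ of pixels with two properties:

- its complement, including $o$, is connected;
- its neighbors lie in disjoint, pairwise adjacent tripods $Y_1,\dots,Y_k$ outside $C$, with $k\le3$.

We may assume that each $Y_t$ is adjacent to $C$. The set of all pixels is a region, with $Y_1=\{o\}$.

We claim that $C$ contains a tripod $Y$ adjacent to every $Y_t$. For $v\in C$, follow a good path from $v$ to the border and then step to $o$. The part before the first exit from $C$ is the *spoke* of $v$. Give $v$ color $t$ if that exit enters $Y_t$. Give the vertices of $Y_t$ color $t$ as well.

If $k=1$, any spoke will do. If $k=2$, take a path from $Y_1$ to $Y_2$ through $C$. It has an edge with differently colored ends, at least one of them in $C$. The spokes of its ends in $C$ form $Y$.

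If $k=3$, enlarge $Y_1,Y_2,Y_3$ to a partition of the complement of $C$ into three connected sets, and extend the colors accordingly. There is a cycle made of one path in each $Y_t$. Sperner's lemma gives a face with all three colors on each side of this cycle. Suppose that neither face has a vertex in $C$, and put a new vertex in each. These two vertices and $C$ are all adjacent to the three enlarged sets. This is a $K_{3,3}$ minor, which contradicts planarity. So one of the two faces has a vertex in $C$, and the spokes of its vertices in $C$ form $Y$.

The sets $Y_1,\dots,Y_k,Y$ are disjoint, connected and pairwise adjacent. A component of $C\setminus Y$ is adjacent to at most three of them, since there is no $K_5$ minor. Its complement is connected, because every other component is adjacent to $Y$. It is therefore a region. The Clamping Lemma applies with $Z=(Y\cup Y_1\cup\dots\cup Y_k)\setminus\{o\}$. ∎

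We next bound the width and the depth. Say that a labeling $x^0$ *explains the data on* $S$ if the data costs on $S$ can be written as $E_i=\bar E_i+\xi_i$, where $x^0_i$ minimizes $\bar E_i$ and

$$\Big|\sum_{i\in S'}\xi_i(a)\Big|\le\tfrac18\,w(\partial S')\qquad\text{for every label }a\text{ and every }S'\subseteq S. \tag{5}$$

The minimizer of $\bar E_i$ need not be unique. Let $t(S)$ be the weight of the edges inside $S$ across which $x^0$ changes. For $q\in\mathcal P$ put

$$V(S)=\sum_{ij\text{ inside }S}w_{ij}\,\ell_{ij}(q).$$

**Boundary Lemma:** If $x^0$ explains the data on $S$, then every $q\in\mathcal P$ satisfies

$$V(S)\le3A\big(w(\partial S)+t(S)\big).$$

Comparison bounds of this kind are classical for Mumford–Shah minimizers [4]. Summing one expansion per label is the device behind the approximation bound in [3]. What we need is that the bound holds under noise and on all of $\mathcal P$.

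**Proof:** Write $p=w(\partial S)$, $t=t(S)$ and $S_a=\{i\in S:x^0_i=a\}$. Then $\sum_aw(\partial S_a)=p+2t$. Sum equation 3 over the pairs $(a,S_a)$ and use equation 2 to obtain

$$V(S)+\sum_{i\in S}\big(\langle q_i,E_i\rangle-E_i(x^0_i)\big)\le A(p+2t).$$

The contribution of $\bar E$ to the sum is nonnegative. By equation 5, $|\sum_{i\in S}\xi_i(x^0_i)|\le(p+2t)/8$.

Let $\psi\ge0$ vanish outside $S$. Integrating equation 5 over the level sets of $\psi$ gives

$$\Big|\sum_i\psi_i\,\xi_i(a)\Big|\le\tfrac18\sum_{ij}w_{ij}|\psi_i-\psi_j|. \tag{6}$$

Apply this with $\psi_i=q_i(a)$ on $S$, and sum over $a$. Since $\sum_a|q_i(a)-q_j(a)|\le2\ell_{ij}$, we get $|\sum_{i\in S}\langle q_i,\xi_i\rangle|\le(2V(S)+p)/8$. Altogether,

$$\tfrac34V(S)\le(A+\tfrac14)\,p+(2A+\tfrac14)\,t,$$

which implies the claim. ∎

**Planar Theorem:** Suppose that a labeling $x^0$ explains the data on the non-border pixels, and that $t(S)\le Kw(\partial S)$ for every set $S$ of such pixels. Let $W=\sum_{ij}w_{ij}/\min_{ij}w_{ij}$. Then

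$$\Delta\le1+4A(K+1)\ln W,$$

and a global optimum can be found in time $(nD)^{O(A(K+1)\ln 2W)}$.

**Proof:** We use region growing [9]. Fix $q\in\mathcal P$ and a pixel $v$. Let $S_r$ be the closed ball of radius $r$ around $v$ for the edge lengths $\ell(q)$, and let $R$ be the distance from $v$ to the border. Put $\Phi(r)=\int_0^rw(\partial S_u)\,du$.

An edge contributes to $\Phi(r)$ only if it touches $S_r$, and it contributes at most $w_{ij}\ell_{ij}\le w_{ij}$. For almost every $r<R$, the Boundary Lemma therefore gives

$$\Phi(r)\le V(S_r)+w(\partial S_r)\le4A(K+1)\,\Phi'(r).$$

If $R>1$, then $\Phi(1)\ge\min w_{ij}$ and $\Phi(R)\le\sum w_{ij}$. Integrating $\Phi'/\Phi$ from $1$ to $R$ gives $R\le1+4A(K+1)\ln W$. The running time follows from the Depth Theorem. ∎

## 3 Easy and Hard Stereo Pairs

### 3.1 Simple Scenes

Let $f$ and $g$ be arbitrary noiseless left and right images. The left image is $N\times N$ with $N\ge3$, and the right image is wide enough for all matches below to exist. The labels are any $D$ integer disparities. We observe images $I$ and $I'$, obtained by adding independent centered Gaussian noise of variance $\sigma^2$ to every pixel. The data cost is

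$$E_i(a)=\varphi\big(|I_i-I'_{i-a}|\big),$$

where $\varphi$ is nondecreasing and 1-Lipschitz. It may be rounded with error at most $\lambda/(4N)$. Let $\bar E_i(a)$ be its expectation before rounding.

The smoothness costs satisfy equation 2 with $\lambda\le w_{ij}\le P\lambda$. They may depend on the observed images in any way, as the contrast sensitive weights of [17] do. Edges to $o$ have weight $\lambda$.

The scene has a true disparity map $d$, with $f_i=g_{i-d_i}$ outside a set of unmatched pixels. Nothing is assumed at unmatched pixels. An edge is a *depth edge* if $d$ changes across it or if it touches an unmatched pixel. The scene is *$K$-simple up to scale $L$* if every $r\times r$ square with $r\le L$ contains at most $Kr$ depth edges.

For example, take $k$ convex objects and a background, each at constant disparity, with occlusion bands of horizontal width at most $c$. A row or column crosses each outline at most twice. The scene is therefore $O(k(c+1))$-simple at all scales.

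Texture is not required, but it can be used. Fix an integer $s\ge1$ and a margin $0<\gamma\le\lambda$, and put

$$\beta=16s^2AP\lambda/\gamma,\qquad\rho=s+2\lceil3\beta\ln N\rceil .$$

Let $Q_r(v)$ be the square of radius $r$ around $v$, clipped to the image. Call $v$ *anchored* if $2\rho+1<N$, the square $Q_\rho(v)$ contains no depth edge, and every $s\times s$ window $T\subseteq Q_\rho(v)$ satisfies

$$\sum_{i\in T}\big(\bar E_i(a)-\bar E_i(d_v)\big)\ge\gamma\qquad\text{for all }a\ne d_v. \tag{7}$$

**Stereo Theorem:** There is an absolute constant $C$ for which the following holds. Let $0<\delta<1$ and

$$\lambda\ge C\sigma\Big((\ln N)^{3/4}+\sqrt{\ln(2D/\delta)}\Big). \tag{8}$$

Suppose that one of these conditions holds:

(a) the scene is $K$-simple up to scale $N$;

(b) the scene is $K$-simple up to scale $L$, and each component of the non-anchored pixels, together with its neighbors, lies in an $L\times L$ square of the image.

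Then, with probability at least $1-\delta$, the width is at most $3AP(K+4)$ and a global optimum is found in time $(ND)^{O(AP(K+1))}$.

Case (a) allows any texture, including none. Case (b) allows any number of well separated objects, each with any texture, in front of a textured background. The algorithm is that of the Width Theorem. It knows nothing about the scene and its answer is always optimal. Only the running time is random.

**Proof:** Let $x^0_i=d_i$ at matched pixels, and let $x^0_i$ minimize $\bar E_i$ at unmatched pixels. For a centered Gaussian $Z$, every tail probability of $|\theta+Z|$ is smallest at $\theta=0$. Hence $x^0_i$ minimizes $\bar E_i$ at every pixel. It changes only across depth edges.

*Noise.* For a fixed label $a$, the unrounded costs $E_i(a)$ use disjoint noise variables, so they are independent. Each is a Lipschitz function of a Gaussian, and its centered version has subgaussian norm $O(\sigma)$.

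Apply the Comparison Theorem to the vectors $\mathbf 1_S/|\partial S|$. Their norms are at most $1/4$, because $|\partial S|\ge4\sqrt{|S|}$. Take $u=\sqrt{\ln(2D/\delta)}$, and use the Lattice Animal Theorem and a union bound over labels. With probability at least $1-\delta$, every centered sum over every $S$ is at most $\lambda|\partial S|/16$ in absolute value.

Rounding contributes at most $|S|\lambda/(4N)\le\lambda|\partial S|/16$. Thus equation 5 holds, and $x^0$ explains the data on the whole image. The rest of the proof is deterministic.

*Case (a).* A square $Q$ of side $r$ has $w(\partial Q)\le4P\lambda r$ and $t(Q)\le KP\lambda r$. By the Boundary Lemma, every $q\in\mathcal P$ satisfies

$$\sum_{ij\text{ in }Q}\ell_{ij}(q)\le3AP(K+4)\,r. \tag{9}$$

This bounds the width.

*Case (b).* Now equation 9 holds for $r\le L$. It suffices to show that anchored pixels are settled. Indeed, all edges touching an unsettled component then lie in one $L\times L$ square, so larger squares in equation 4 obey the same bound.

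Let $v$ be anchored and let $q\in\mathcal P$. Write $\alpha=d_v$, $Q_r=Q_r(v)$, and

$$u_i=1-q_i(\alpha),\qquad M_r=\sum_{i\in Q_r}u_i,\qquad\Gamma(S)=\sum_{i\in S}\big(\langle q_i,\bar E_i\rangle-\bar E_i(\alpha)\big).$$

Every summand of $\Gamma$ is nonnegative. Fix $r$ with $s\le r<\rho$.

A subset of $Q_r$ contains no full row or column of the image. Each of its maximal horizontal or vertical runs therefore ends in an edge of $G$ on at least one side. So equations 5 and 6 remain true on $Q_r$ if we omit the edges to $o$ and replace $1/8$ by $1/4$.

Apply equation 3 to $(\alpha,Q_r)$. Its noise term at pixel $i$ is $\sum_{a\ne\alpha}q_i(a)\xi_i(a)-u_i\xi_i(\alpha)$. Bounding these terms by the modified equation 6 gives

$$\Gamma(Q_r)+\tfrac12V(Q_r)\le\sum_{i\in Q_r,\ j\notin Q_r}w_{ij}\big(Au_j+\tfrac12u_i\big)\le AP\lambda\,(M_{r+1}-M_{r-1}).$$

The last step holds because an outer pixel meets at most one of these edges and an inner pixel at most two.

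Let $T\subseteq Q_r$ be an $s\times s$ window and let $i\in T$. The value $q_i(a)$ is at most the minimum of $q_j(a)$ over $T$, plus the total variation of $q_j(a)$ over the edges of $T$. Summing over $a\ne\alpha$ and using equation 7 gives

$$u_i\le\frac{\Gamma(T)}{\gamma}+\frac{2V(T)}{\lambda}\le\frac4\gamma\Big(\Gamma(T)+\tfrac12V(T)\Big).$$

Cover $Q_r$ by such windows with overlap at most four. The last two displays then give $M_r\le\beta(M_{r+1}-M_{r-1})$, and hence $M_{r+1}\ge(1+1/\beta)M_{r-1}$.

Iterate this for $r=s,s+2,\dots,\rho-2$. Since $M_{\rho-1}\le N^2$ and $\beta\ge16$,

$$u_v\le M_{s-1}\le N^2(1+1/\beta)^{-\lceil3\beta\ln N\rceil}<1 .$$

So $q_v(\alpha)>0$ throughout $\mathcal P$, and $v$ is settled. ∎

### 3.2 Lower Bounds

The exponential time hypothesis (ETH) implies that, for some $\eta>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\eta\nu})$ [10].

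**Hardness Theorem:** Assume ETH. There are constants $c>0$ and $K_0$ such that the following hold.

(a) For each fixed $K\ge K_0$, no algorithm solves in time $O(N^{cK})$ all noise-free stereo pairs that are $K$-simple up to scale $N$. This holds for unit Potts weights and five disparities, which may be widely spaced.

(b) No algorithm solves in time $O(n^{c\ln n})$ all five-label Potts instances that satisfy the hypotheses of the Planar Theorem with $K=5$, $\xi=0$ and $W\le n^{K_0}$.

**Proof:** We reduce from a constraint problem on an $m\times m$ grid, $m\ge2$, in the manner of grid tiling [16].

Split the vertices of a graph into $m$ groups of size at most $\lceil\nu/m\rceil$. Variable $(s,t)$ ranges over the proper 3-colorings of the union of groups $s$ and $t$. Neighbors in row $s$ must agree on group $s$, and neighbors in column $t$ must agree on group $t$. The problem is satisfiable exactly when the graph is 3-colorable. Each domain has size at most $z=9^{\lceil\nu/m\rceil}$.

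*Layout.* Divide the image into blocks of side $B=z^2+1$. Each block has a list of allowed labels, and other labels receive a prohibitive cost. Rows of blocks alternate between *brick rows* and *seam rows*. Seam row $y$ lies below brick row $y$ and above brick row $y+1$.

- Brick row $y$ uses labels $\{1,2\}$ if $y$ is even and $\{3,4\}$ if $y$ is odd. Its blocks in columns congruent to $2y+1$ modulo 6 are *stems* and allow both labels. The runs between stems are fixed to the two labels alternately.

- In seam row $y$, *segment* $(y,j)$ occupies block columns $8y+12j+\{0,\dots,10\}$. It has stems above it at offsets 1 and 7, and below it at offsets 3 and 9. Its four blocks at these offsets are its *junctions*.

The two lower stems lead to segments $(y+1,j-1)$ and $(y+1,j)$, so segments and stems form a square lattice. Declare an $m\times m$ patch of segments *active*. A block of an active segment allows the labels allowed in the blocks directly above and below it. We call these its *upper* and *lower* labels. Every other seam block is fixed to label 5.

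Crop to a square of $O(m)$ blocks per side that contains the patch. Choose its first and last rows to be brick rows and its first and last columns to be even.

*Straight labelings.* In each active segment choose five pixel columns, called *probes*, in the blocks at offsets $0,2,4,8,10$. Charge $1/2$ per pixel for the lower label on the first probe, and for the upper label on the last.

Consider one pixel row of the segment. Let $\theta_0,\dots,\theta_4\in\{0,1\}$ indicate upper labels on the probes. The changes along this row and its probe charges cost at least

$$\max(\theta_0,\theta_1)+1-\min(\theta_1,\theta_2)+\max(\theta_2,\theta_3)+1-\min(\theta_3,\theta_4)+\frac{1-\theta_0+\theta_4}{2}=\frac52+\frac12\sum_{l=1}^4|\theta_l-\theta_{l-1}|.$$

A row of cost $5/2$ must therefore be entirely upper or entirely lower.

Each pixel column through an active segment has at least one change, counting its two end edges. The same holds for each pixel row through a stem. Vertical edges inside stems have nonnegative cost. These groups of terms are disjoint, and all other terms are constant. Let $E_0$ be the resulting lower bound on the energy.

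Equality holds exactly for the following labelings, which we call *straight*. Each stem has an offset $k\in\{0,\dots,B\}$. Its first $k$ columns take the label to its left, and the rest take the label to its right. Each active segment has a height $h\in\{0,\dots,B\}$. Its top $h$ rows copy the pixel row above the segment, and the rest copy the pixel row below. Offsets and heights can be chosen independently. Every other allowed labeling costs at least $E_0+1/2$.

*Constraints.* Encode the values of a variable by heights in $\{1,\dots,B-1\}$. Encode the satisfying pairs of a constraint by offsets in the same range, on the stem that joins the two segments. At a junction of this stem, call $(h,k)$ *compatible* if $k$ encodes a satisfying pair whose entry for this segment is encoded by $h$.

Let $\varepsilon=1/(10n)$. In a straight labeling, the left label of the stem occupies a corner rectangle of the junction. The rectangle has $k$ columns, and either $h$ or $B-h$ rows. Any function of its two side lengths that vanishes on empty rectangles is the sum, over the rectangle, of its mixed second differences. We can therefore give this label pixel costs in $[-2\varepsilon,2\varepsilon]$ whose total is $-\varepsilon$ for compatible $(h,k)$ and zero otherwise.

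Finally, add $2\varepsilon$ per pixel to both stem labels in all four junctions of each active segment. On straight labelings this adds $4\varepsilon Bh+4\varepsilon B(B-h)$ per segment, which is constant.

These small costs are nonnegative and total at most $4\varepsilon n<1/2$. The optimum is therefore straight and maximizes the number of compatible junctions. Its energy decides the constraint problem.

*Part (a).* All data costs are nonnegative, and each block has a label of cost zero throughout. In a junction it is the one allowed label that does not belong to the stem. These labels define a labeling $x^0$ that is constant on blocks, so it has $O(mr)$ changes in any $r\times r$ square.

To obtain a stereo pair, take disparities $0,N,\dots,4N$, let $\varphi$ be the identity, and set $f=0$ and $g_{i-a}=E_i(a)$. The true disparity map is $x^0$, and the scene is $O(m)$-simple.

Given a large fixed $K$, take $m$ to be a sufficiently small multiple of $K$. Then $N=O(81^{\nu/m})$. An algorithm with time $O(N^{cK})$ would decide 3-colorability in time $2^{O(c\nu+\nu/m)}$. This contradicts ETH for small $c$ and large $K$.

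*Part (b).* Number the block rows from the top, and let $\omega=2^l$ on block row $l$. Multiply the edge weights and probe charges in each block row by $\omega$. An edge between two block rows takes the weight of the seam row it touches. Each group of terms above still has a common weight, so the reduction is unchanged.

Let $S$ be a set of non-border pixels. Consider a maximal vertical run of $S$ with bottom pixel $i$. The edge below $i$ lies in $\partial S$ and has weight at least $\omega_i$. The edges of the run that join different blocks weigh at most $2\omega_i$ in total, and the sum of $\omega$ over the run is at most $2B\omega_i$. Hence vertical edges contribute at most $2w(\partial S)$ to $t(S)$, and $\sum_{i\in S}\omega_i\le2Bw(\partial S)$.

A maximal horizontal run of length $r$ crosses at most $1+r/B$ block boundaries. Horizontal edges therefore contribute at most $w(\partial S)+B^{-1}\sum_{i\in S}\omega_i\le3w(\partial S)$. Thus $t(S)\le5w(\partial S)$.

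Take $m=\lceil\sqrt\nu\rceil$. Then $\ln n=\Theta(\sqrt\nu)$ and $W\le n\,2^{O(m)}=n^{O(1)}$. Time $O(n^{c\ln n})$ is $2^{O(c\nu)}$, which contradicts ETH for small $c$. ∎

**Observation:** The LP relaxation can fail to be tight on noise-free $O(1)$-simple stereo pairs.

**Proof:** Use the same layout with $m=2$ and four binary variables. Impose three equalities and one inequality, as in the frustrated cycle of [17]. Give each segment the uniform distribution on its two heights. Give each connecting stem the uniform distribution on its two offsets, coupled compatibly at its junctions, and fix the other stems.

Every energy term depends on at most one segment and one adjacent stem, so these distributions define a feasible LP point. It attains the energy of a straight labeling with all eight constraint junctions compatible. No labeling attains this energy, because the four constraints are unsatisfiable. ∎

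## 4 Discussion

In the model of section 3.1, with $A$ and $P$ fixed, the exponent of exact stereo is governed by the geometric complexity of the scene. Resolution and the number of disparities enter polynomially. Repeated patterns, textureless regions and frustrated cycles do not change this. The LP relaxation remains useful when it is not tight, because it certifies in advance how complicated an optimum can be.

The model has limitations. It assumes exact brightness constancy at integer disparities outside the unmatched set, and wide occlusions increase $K$. The Birchfield–Tomasi cost used in [17] is covered by the Boundary Lemma in the absence of noise, since it is nonnegative and vanishes at an exact match. With noise its expectation need not be smallest at the true disparity, and the Stereo Theorem does not apply to it.

The factor $(\ln N)^{3/4}$ in equation 8 is a limit of the argument, because the Lattice Animal Theorem is sharp [5]. We have not shown that exact minimization becomes hard below this level. In particular, our results do not determine the complexity of the white noise experiment of [17] when the smoothness weight stays fixed and the image grows.
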